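# Helicity of Interaction Fields: An Obstruction to Optimal Transport for Regular Isotropic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Interaction Field Matching (IFM) transports one distribution to another by adding up fields attached to pairs of samples. We ask whether some choice of the pair field makes this transport optimal. We show that superposition conserves a helicity, the mean winding of two field lines, both in the plane and for axially symmetric fields in higher dimensions. This helicity is a polynomial in the target distribution, while the helicity of the optimal map is not.

Consequently, for a standard Gaussian source in any dimension $D\ge2$ and any batch size $B$, there are $2B+2$ smooth targets on which every isotropic model of that batch size fails. On at least one of them, its field is not regular or its transfer map is not optimal for the quadratic cost. Regular fields include those with Lipschitz velocity. In the plane, isotropy is not needed.

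We also prove a converse for smooth, compactly supported transports, isotopic to the identity, onto mixtures of finitely many targets. In the plane, helicity is the only obstruction to approximating them smoothly by superposition. For $D\ge3$, without isotropy, there is no obstruction.

## 1 Introduction

Flow matching (Lipman et al., 2023; Liu et al., 2023; Albergo & Vanden-Eijnden, 2023) and electrostatic models (Xu et al., 2023; Kolesov et al., 2025) can be trained without simulation because their flux is an average of known elementary fields. Interaction Field Matching (Manukhov et al., 2026) makes this superposition an axiom and allows the elementary field to be almost arbitrary. Its authors use minibatch optimal transport to improve the transfer map, and they leave the search for better fields open.

An ideal outcome of that search would be a fixed field whose lines carry the source to every target by the optimal map. Several particular fields are known to fail (§2.3). We give one reason for failure that does not depend on the shape of the field. The **main contributions** are:

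1. **Conservation law.** For regular planar or axially symmetric fields, the mean winding of the field lines is a quadratic function of the transport plan (§3.2).

2. **Obstruction.** For every $D\ge2$ and every batch size, one finite list of targets prevents all regular isotropic models from computing optimal transport (§3.3). With the independent plan, four targets suffice. Under analogous regularity assumptions, lines that turn backward between the plates do not help.

3. **Completeness.** For smooth, compactly supported transports to finite mixtures, isotopic to the identity, we determine exactly which ones are smooth limits of IFM transfer maps (§3.4).

In §4 we apply the results to Gaussian strings and to noise-to-data generation in the plane.

## 2 Background and Related Works

We recall optimal maps (§2.1) and IFM (§2.2), and then review what is known about their relation (§2.3).

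### 2.1 Optimal transport

We use two facts (Brenier, 1991; McCann, 1995).

**Uniqueness.** If $\mu$ is absolutely continuous, exactly one plan between $\mu$ and $\nu$ has cyclically monotone support. It is induced by the gradient of a convex function, the *Brenier map*. When second moments are finite, this is the optimal map for the quadratic cost.

**Stability.** A weak limit of plans with cyclically monotone support has cyclically monotone support.

### 2.2 Interaction Field Matching (IFM)

The source $\mathbb P$ and the target $\mathbb Q$ lie on two plates in $\mathbb R^{D+1}$. We rescale the extra coordinate to $t\in[0,1]$.

**Pair fields.** A forward-only field between $x$ and $y$ has a vertical part $\rho_t^{xy}$, which is a weakly continuous curve of probability measures, and a horizontal part $j_t^{xy}\ll\rho_t^{xy}$. They depend measurably on $(x,y)$ and satisfy
$$\partial_t\rho^{xy}_t+\operatorname{div}j^{xy}_t=0,\qquad \rho_0^{xy}=\delta_x,\quad \rho_1^{xy}=\delta_y .$$
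Such fields are equivalent to conditional flows (Shlenskii et al., 2026). All fields below are forward-only, except in Theorem 3.4.

**Superposition.** For a plan $\pi$, the total field is
$$(\rho_t,j_t)=\int(\rho^{xy}_t,j_t^{xy})\,d\pi(x,y).\tag{1}$$
We always require finite mean length, $\int\!\int_0^1|j_t^{xy}|(\mathbb R^D)\,dt\,d\pi<\infty$. Field lines follow the velocity $v_t=dj_t/d\rho_t$, and their endpoints define the transfer map $T$.

**Models.** A *model of batch size $B$* consists of a family of pair fields and a measurable rule for coupling $B$ source samples with $B$ target samples. Its plan is the expected coupling of independent samples. The case $B=1$ is the independent plan. Minibatch optimal transport (Pooladian et al., 2023) is another example.

The pair fields and the rule stay fixed when the target changes. A model is *isotropic* if both commute with all orthogonal transformations.

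### 2.3 Limitations of existing results

**1. Particular fields.** Kim & Milman (2012) asked whether the heat-flow transport is optimal, and Khrulkov et al. (2023) conjectured this for diffusion models. Tanana (2021) and Lavenant & Santambrogio (2022) gave counterexamples. Hertrich et al. (2025) gave counterexamples for rectified flows, and Boïté et al. (2026) study flow matching with expected minibatch plans. These works concern prescribed dynamics.

**2. Straight lines.** Tsimpos et al. (2026) give constructions and obstructions for straight flows with independent endpoints. An obstruction to straightness does not settle our question, because curved lines may still have optimal endpoints.

**3. Fields fitted to one target.** Optimizing the interpolant for a given pair of distributions can recover optimal transport (Albergo & Vanden-Eijnden, 2023). An obstruction valid for all fields therefore has to compare several targets.

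## 3 Helicity of Interaction Fields

We describe the physical idea in §3.1 and the conservation law in §3.2. The main theorem is in §3.3 and its converse in §3.4. Proofs are in Appendix A.

### 3.1 Motivation: braided magnetic fields

The helicity of a divergence-free field in $\mathbb R^3$ is quadratic in the field and measures the average linking of its lines (Moffatt, 1969; Arnold, 1974). Between two plates it becomes an average winding number (Prior & Yeates, 2014). For area-preserving maps, this average is the Calabi invariant (Calabi, 1970; Fathi, 1980; Gambaudo & Ghys, 1997).

These identities are classical. Our contribution is to combine them with superposition. Field lines depend on the data in a complicated nonlinear way, but their helicity does not, and it can be read from their endpoints modulo $2\pi$.

### 3.2 Properties of regular fields

For $D\ge3$, let $G$ be the group of orthogonal maps fixing the first coordinate axis pointwise, and put
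$$q(w)=\big(w_1,\,|(w_2,\dots,w_D)|\big).$$
For $D=2$, let $G$ be trivial and $q$ the identity. A distribution or a model is *symmetric* if it is invariant under $G$. Thus **every isotropic model is symmetric, and in the plane every model is symmetric.** We write $\bar\mu=q_\#\mu$.

In §3.2 and §3.3 the source $\mathbb P$ is symmetric. It has a density that is positive almost everywhere on an open convex set $\Omega$ and zero outside. The standard Gaussian is an example. Let $\bar\Omega$ be the interior of $q(\Omega)$, an open convex subset of the plane.

The total field of a symmetric model with a symmetric target is **regular** if it has two properties.

**1. Continuous, disjoint lines.** There is exactly one continuous map $\Phi:[0,1]\times\Omega\to\mathbb R^D$ such that $\Phi_0$ is the identity, each $\Phi_t$ is injective, almost every line is absolutely continuous, and
$$\rho_t=(\Phi_t)_\#\mathbb P,\qquad j_t=(\Phi_t)_\#(\partial_t\Phi_t\,\mathbb P)\quad\text{for almost every }t.$$

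By uniqueness, $\Phi_t$ commutes with $G$. Injectivity then shows that distinct $G$-orbits stay distinct and, for $D\ge3$, that lines starting off the axis never meet it. Hence $\Phi_t$ induces continuous injective maps $\bar\Phi_t:\bar\Omega\to\mathbb R^2$. For distinct $a,a'\in\bar\Omega$, let $\theta_t(a,a')$ be an argument of $\bar\Phi_t(a)-\bar\Phi_t(a')$, chosen continuously in $t$.

**2. Finite winding.** We have $\iint\int_0^1|\partial_t\theta_t|\,dt\,d\bar{\mathbb P}\,d\bar{\mathbb P}<\infty$.

The **helicity** of a regular field is
$$\mathcal H=\iint W\,d\bar{\mathbb P}\,d\bar{\mathbb P},\qquad W=\theta_1-\theta_0 .$$

Call a field *$\Lambda$-Lipschitz* if its velocity has a version with $\int_0^1|v_t(0)|\,dt<\infty$ and $\int_0^1\operatorname{Lip}(v_t)\,dt\le\Lambda$.

**Lemma 3.1 (Lipschitz fields).** *A symmetric $\Lambda$-Lipschitz field is regular. Its transfer map is $e^\Lambda$-bi-Lipschitz, and $|W|\le\Lambda$.*

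Write $\mathbb Q_\lambda=(1-\lambda)\mathbb Q_0+\lambda\mathbb Q_1$ and
$$\Delta_Nf=\sum_{i=0}^N(-1)^i\binom Ni f(i/N).$$

**Theorem 3.2 (Conservation of helicity).** *For a symmetric model there are kernels $\omega_\varepsilon$, determined by its pair fields alone, such that every regular total field satisfies*
$$\mathcal H=\lim_{\varepsilon\to0}\iint\omega_\varepsilon(x,y;x',y')\,d\pi(x,y)\,d\pi(x',y').\tag{2}$$
*If the model has batch size $B$, $N=2B+1$, and its fields are regular for the symmetric targets $\mathbb Q_{i/N}$, $0\le i\le N$, then their helicities satisfy $\Delta_N\mathcal H=0$.*

The kernel $\omega_\varepsilon$ is a regularized winding of one pair field around another. Superposition reconnects the lines, but it preserves their mean winding.

### 3.3 Main theorem

**Theorem 3.3 (No regular symmetric model computes optimal transport).** *Let $D\ge2$, $B\ge1$, $N=2B+1$, and let $\mathbb P$ be as in §3.2. Every weak neighbourhood of every symmetric distribution contains symmetric targets $\mathbb Q_0,\mathbb Q_1$, each a compactly supported measure convolved with an isotropic Gaussian, with the following properties. Write $T_i^*$ for the Brenier map from $\mathbb P$ to $\mathbb Q_{i/N}$.*

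*(a) No symmetric model of batch size $B$ has, for every $i=0,\dots,N$, a regular total field with transfer map $T_i^*$.*

*(b) For every $\Lambda<\infty$ there is $\varepsilon>0$ such that, for every symmetric model of batch size $B$ whose total fields for these targets are $\Lambda$-Lipschitz, the transfer maps $T_i$ satisfy*
$$\max_i\|T_i-T_i^*\|_{L^2(\mathbb P)}\ge\varepsilon .$$

The targets are chosen before the model. Even a field designed with full knowledge of this list fails on one of its members.

Backward-oriented lines make IFM more expressive than flow matching (Shlenskii et al., 2026). The obstruction persists for such lines if they remain between the plates.

**Theorem 3.4 (Lines that turn back).** *Allow the pair fields to be arbitrary vector measures on $\mathbb R^D\times[0,1]$ with $\pi$-integrable total variation. Theorem 3.3(a) still holds, for the same targets, if regularity is replaced by these conditions:*

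- *The total field is the $\mathbb P$-average of unit fluxes along pairwise disjoint, absolutely continuous curves $\Gamma_x:[0,1]\to\mathbb R^D\times[0,1]$ from $(x,0)$ to $(T(x),1)$.*
- *The curves depend continuously on $x\in\Omega$ and are permuted by $G$.*
- *The Gauss integral (6) of two independent lines is absolutely convergent in expectation.*

### 3.4 Realization of transport rules

We now ask whether superposition imposes any other constraint. No symmetry is assumed in this subsection.

Let $\mathbb P$ have a smooth positive density on $\mathbb R^D$ and a finite first moment. Let $\mathbb Q_0,\dots,\mathbb Q_m$ be linearly independent, smooth, positive probability densities that equal $\mathbb P$ outside a compact set. For $\lambda$ in the simplex, put $\mathbb Q_\lambda=\sum_i\lambda_i\mathbb Q_i$.

A *smooth rule* is a smooth family of diffeomorphisms $T_\lambda$ with $(T_\lambda)_\#\mathbb P=\mathbb Q_\lambda$. We require them to equal the identity outside a common compact set, and to be joined to it by smooth compactly supported isotopies.

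For $D=2$, let $\mathcal H(T_\lambda)$ be the mean winding along such an isotopy. It does not depend on the isotopy, since $W$ is continuous, is determined modulo $2\pi$ by $T_\lambda$, and vanishes when both points lie outside a large ball.

A rule is *attainable* if there is a sequence of models with the independent plan such that:

- their total velocities for the targets $\mathbb Q_\lambda$ are smooth and supported in one compact set;
- their transfer maps converge to $T_\lambda$ in every $C^k$ norm, uniformly in $\lambda$.

**Theorem 3.5 (Helicity is the only obstruction).** *For $D=2$, a smooth rule is attainable if and only if $\lambda\mapsto\mathcal H(T_\lambda)$ is a polynomial of degree at most two. For $D\ge3$, every smooth rule is attainable.*

## 4 Illustrations

### 4.1 Gaussian strings

In the realization of Manukhov et al. (2026), the lines of a pair are $(1-t)x+ty+\sigma(t)\xi$, with $\xi$ standard Gaussian and $\sigma$ Lipschitz. This field is isotropic.

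Take $\mathbb P=\mathcal N(0,I)$, the independent plan, and a target $U+s\xi'$, where $U$ is bounded and $\xi'$ is an independent standard Gaussian. With $\kappa_t^2=(1-t)^2+t^2s^2+\sigma(t)^2$, the velocity is
$$v_t(w)=m_t(w)+\frac{\dot\kappa_t}{\kappa_t}\big(w-tm_t(w)\big),\qquad m_t(w)=\mathbb E[U\mid tU+\kappa_t\xi=w].$$
The derivative $\nabla m_t$ is $t\kappa_t^{-2}$ times a conditional covariance of $U$, so it is bounded. This field is therefore regular on all the targets of Theorem 3.3, and its transfer map is not optimal for at least one of them.

Each of these targets, taken alone, can be reached optimally by a regular field. Its Brenier map is a homeomorphism, because both densities are continuous and positive on $\mathbb R^D$ (Cordero-Erausquin & Figalli, 2019). The straight segments from $x$ to $T_i^*(x)$ then form a regular field, in which each pair winds by at most $\pi/2$. The obstruction comes from asking one model to serve all the targets.

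### 4.2 Generation in the plane

Let $D=2$ and let $\mathbb P$, as in §3.2, be rotation invariant. Consider strings
$$X_t=b(t)Y+N_t,\qquad Y\sim\mathbb Q,\tag{3}$$
where $b$ and the random path $N$ are absolutely continuous, $b(0)=0$, $b(1)=1$, $N_0\sim\mathbb P$ and $N_1=0$. The path $N$ is independent of $Y$, and its law is invariant under $O(2)$.

This class includes Gaussian strings, linear flow matching, and the probability-flow ODE of the Ornstein–Uhlenbeck diffusion. For it, a single generic target is enough.

**Corollary 4.1.** *Every regular field of the form (3) has zero helicity. There is a weakly open and dense set of absolutely continuous targets for which no such field gives the Brenier map.*

## 5 Discussion

No redesign of the strings, the noise or the schedule makes a regular isotropic model of fixed batch size compute optimal transport for all targets. In the plane, and in the setting of Theorem 3.5, the conserved quantity responsible for this is the only obstruction to smooth approximation.

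The results concern exact population fields. They do not cover:

- irregular fields, or fields that leave the region between the plates, such as the Coulomb field;
- repeated training, as in reflow;
- exact optimality of non-symmetric models for $D\ge3$.

The gap in Theorem 3.3(b) comes from compactness, and we give no rate in $B$ or $\Lambda$.

## A Helicity of Interaction Fields: properties and proofs

### A.1 Properties of regular fields

*Proof of Lemma 3.1.* Averaging a Lipschitz version of $v$ over $G$ gives an equivariant version with the same bound. Its flow $\Phi$ is $e^\Lambda$-bi-Lipschitz by Grönwall's inequality.

The continuity equation with such a velocity has a unique solution (Ambrosio et al., 2008, §8.1), so $\rho_t=(\Phi_t)_\#\mathbb P$. Any other map as in Property 1 solves the same ODE for almost every starting point. By continuity it equals $\Phi$.

For $D\ge3$, the flow preserves the axis and the plane $\operatorname{span}(e_1,e_2)$, since these are fixed sets of subgroups of $G$. It therefore preserves the half of that plane where $w_2>0$, on which $q$ is an isometry. In all dimensions we obtain $|\partial_t\theta_t|\le\operatorname{Lip}(v_t)$. ∎

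*Proof of Theorem 3.2.* For $a\in\mathbb R^2$ put
$$a^\perp=(-a_2,a_1),\qquad K_\varepsilon(a)=\frac{a^\perp}{|a|^2+\varepsilon^2}.$$
Let $Z_t,Z_t'$ be the projected lines from two independent samples of $\mathbb P$. Their angular speed is $K_0(Z_t-Z_t')\cdot(\dot Z_t-\dot Z_t')$.

Replacing $K_0$ by $K_\varepsilon$ multiplies this speed by a factor in $[0,1]$ that tends to one. By Property 2 and dominated convergence, $\mathcal H=\lim_{\varepsilon\to0}\mathcal H_\varepsilon$, where
$$\begin{aligned}\mathcal H_\varepsilon&=\mathbb E\int_0^1K_\varepsilon(Z_t-Z_t')\cdot(\dot Z_t-\dot Z_t')\,dt\\&=2\int_0^1\!\!\iint K_\varepsilon\big(q(w)-q(w')\big)\cdot\big(Dq(w)\,j_t(dw)\big)\,\rho_t(dw')\,dt .\end{aligned}\tag{4}$$
The second equality uses that $K_\varepsilon$ is odd. For $D\ge3$ we set $Dq=0$ on the axis.

The kernel in (4) is bounded and the mean length is finite. Inserting (1) and applying Fubini's theorem gives (2).

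Expanding $\mathbb Q_\lambda^{\otimes B}$ shows that the plan has the form
$$\pi_\lambda=\sum_{k=0}^B\lambda^k(1-\lambda)^{B-k}\pi^{(k)}$$
with finite nonnegative measures $\pi^{(k)}$. Finite mean length at $\lambda=1/N$ gives finite mean length for each $\pi^{(k)}$. So the last line of (4) is a polynomial in $\lambda$ of degree at most $2B<N$. Hence $\Delta_N\mathcal H_\varepsilon=0$, and we let $\varepsilon\to0$. ∎

### A.2 The helicity of Brenier maps

Let $\angle(a,b)\in(-\pi,\pi]$ be the signed angle from $a$ to $b$. For planar distributions, with $\mu$ absolutely continuous and $\nu$ atomless, define
$$h(\mu,\nu)=\iint\angle(x-x',y-y')\,d\gamma(x,y)\,d\gamma(x',y'),$$
where $\gamma$ is the cyclically monotone plan.

Almost surely both differences are nonzero and the angle lies in $[-\pi/2,\pi/2]$. The integrand is therefore bounded and continuous at $\gamma\otimes\gamma$-almost every point. By §2.1, **$h$ is weakly continuous** on its domain.

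The next lemma separates scales, in the spirit of Carlier et al. (2010).

**Lemma A.1 (Clusters).** *Let $\sum_i m_i\delta_{y_i}$ have finitely many distinct atoms with $m_i>0$. Let $C_i$ be the set sent to $y_i$ by the Brenier map from $\mu$, and put $\mu_i=\mu(\cdot\mid C_i)$. Given compactly supported atomless distributions $R_i$, form $\nu^\varepsilon$ by replacing $\delta_{y_i}$ with the image of $R_i$ under $r\mapsto y_i+\varepsilon r$. Then*
$$\lim_{\varepsilon\to0}h(\mu,\nu^\varepsilon)=A+\sum_i m_i^2\,h(\mu_i,R_i),$$
*where $A$ does not depend on the $R_i$.*

*Proof.* For small $\varepsilon$ the clusters are disjoint. Split the monotone plan as $\sum_i m_i\gamma_i^\varepsilon$ according to the cluster containing $y$. By §2.1, $\gamma_i^\varepsilon\to\mu_i\otimes\delta_{y_i}$ weakly. The terms with $i\ne k$ therefore converge to
$$m_im_k\iint\angle(x-x',y_i-y_k)\,d\mu_i(x)\,d\mu_k(x').$$
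Let $A$ be their sum.

The substitution $y\mapsto(y-y_i)/\varepsilon$ preserves angles and cyclic monotonicity. It turns $\gamma_i^\varepsilon$ into a monotone plan whose second marginal is $R_i$ and whose first marginal tends to $\mu_i$. Continuity of $h$ gives the terms with $i=k$. ∎

**Lemma A.2 (The function $h$ is not a polynomial).** *For every absolutely continuous $\mu$ on $\mathbb R^2$ and every $N\ge3$, there are compactly supported atomless $R_0,R_1$ such that*
$$\Delta_N\big[\lambda\mapsto h(\mu,(1-\lambda)R_0+\lambda R_1)\big]\ne0.$$

*Proof.* Suppose not. A continuous function on an interval whose $N$-th differences all vanish is a polynomial of degree less than $N$. So $h(\mu,\cdot)$ is such a polynomial on every segment of compactly supported atomless distributions.

Let $p$ be the density of $\mu$. Choose a Lebesgue point $s$ of the $L^1(\mathbb R)$-valued function $s\mapsto p(s,\cdot)$ with $p(s,\cdot)\neq0$. Then $a=\mu\{x_1\le s\}$ lies in $(0,1)$.

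For $0<\delta<1-a$, choose a strip $S_\delta=\{s<x_1<s+\ell_\delta\}$ of mass $\delta$, and put $\mu_\delta=\mu(\cdot\mid S_\delta)$. As $\delta\to0$ we have $\ell_\delta\to0$, and the law of $x_2$ under $\mu_\delta$ converges in total variation to an absolutely continuous law.

Place masses $a$, $\delta$, $1-a-\delta$ at $(-1,0)$, $(0,0)$, $(1,0)$. The set sent to the middle atom is $S_\delta$. Replace the outer atoms by clusters of fixed shapes. Give the middle cluster the shape $L_\alpha$, the uniform law on a segment making angle $\alpha$ with the first axis.

The resulting target is affine in $\delta$. Pointwise limits of polynomials of degree less than $N$ are again such polynomials. Lemma A.1 therefore shows that
$$\delta^2\big[h(\mu_\delta,L_\beta)-h(\mu_\delta,L_{-\beta})\big]\tag{5}$$
is a polynomial in $\delta$ of degree less than $N$, for each $0<\beta<\pi/2$.

We can compute (5). If $x-x'$ has argument $\theta$, then the angle under the Brenier map to $L_\alpha$ is $\alpha-\theta$, reduced modulo $\pi$ to $(-\pi/2,\pi/2)$. As $\alpha$ runs from $-\beta$ to $\beta$, this angle grows at unit speed. It also jumps by $-\pi$ exactly when $x-x'$ is within angle $\beta$ of the second axis. Thus (5) equals $2\beta\delta^2-\pi F_\beta(\delta)$, where
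$$F_\beta(\delta)=(\mu\otimes\mu)\big\{x,x'\in S_\delta:\ |x_1-x_1'|<|x_2-x_2'|\tan\beta\big\}.$$
Since $N\ge3$, each $F_\beta$ is a polynomial of degree less than $N$.

Fix $\beta$. A pair in $S_\delta$ that is not counted by $F_\beta$ satisfies $|x_2-x_2'|\le\ell_\delta\cot\beta$. The conditional probability of this event tends to zero with $\delta$. Hence $F_\beta(\delta)/\delta^2\to1$, so the coefficient of $\delta^2$ in $F_\beta$ is one.

Now fix $\delta$ and let $\beta\to0$. Then $F_\beta(\delta)\to0$, because $x_1\ne x_1'$ almost surely. For polynomials of bounded degree, pointwise convergence on an interval implies convergence of the coefficients. So the coefficient of $\delta^2$ tends to zero, a contradiction. ∎

**Lemma A.3 (The targets).** *Let $N\ge3$. Every weak neighbourhood of a symmetric distribution contains a segment $(\mathbb Q_\lambda)$, with endpoints of the form stated in Theorem 3.3, such that*
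$$\Delta_N\big[\lambda\mapsto h(\bar{\mathbb P},\bar{\mathbb Q}_\lambda)\big]\notin2\pi\mathbb Z .$$

*Proof.* We may take the neighbourhood $\mathcal U$ open and convex. A distribution on the interior of $q(\mathbb R^D)$ has a unique symmetric lift. Lifting is affine and weakly continuous, and the lifts of finitely supported distributions are dense among symmetric distributions. Choose $\sum_i m_i\delta_{y_i}$ whose lift lies in $\mathcal U$.

Use the notation of Lemma A.1 with $\mu=\bar{\mathbb P}$. Apply Lemma A.2 to $\mu_1$ to obtain $R_0,R_1$. Give the first cluster the shape $(1-\lambda)R_0+\lambda R_1$, and fix the shapes of the others. For small $\varepsilon$, this is a segment of targets that lifts into $\mathcal U$ and, by Lemma A.1, has $\Delta_Nh\ne0$.

Shrink the segment continuously to its first endpoint. The number $\Delta_Nh$ moves continuously to zero, so at some stage it is outside $2\pi\mathbb Z$.

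Finally, convolve the lifts with a narrow isotropic Gaussian. This preserves mixtures and symmetry. By weak continuity, it also preserves both open conditions. ∎

### A.3 Proof of the main theorem

Take the targets of Lemma A.3.

We first record a reduction. Let $T:\Omega\to\mathbb R^D$ be continuous, injective and $G$-equivariant, and let it equal the Brenier map to a symmetric absolutely continuous $\mathbb Q$ almost everywhere. *Then the induced map $\bar T$ is the Brenier map from $\bar{\mathbb P}$ to $\bar{\mathbb Q}$, and it is monotone everywhere on $\bar\Omega$.*

Indeed, the whole graph of $T$ is cyclically monotone by continuity. This settles $D=2$. For $D\ge3$, take $x=(x_1,r,0,\dots,0)$ with $r>0$. Equivariance gives $T(x)\in\operatorname{span}(e_1,e_2)$. Monotonicity between $x$ and its reflection in the second coordinate gives $T(x)_2\ge0$. So $\bar T$ is the restriction of $T$ to a half-plane, and it is cyclically monotone. It pushes $\bar{\mathbb P}$ to $\bar{\mathbb Q}$, which proves the reduction.

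*Part (a).* Suppose a regular field has the Brenier map as its transfer map. Let $\mathcal C$ be the set of pairs of distinct points of $\bar\Omega$. It is connected, because $\bar\Omega$ is an open convex subset of the plane.

On $\mathcal C$, the function $\angle(a-a',\bar Ta-\bar Ta')$ takes values in $[-\pi/2,\pi/2]$, so it is continuous. The winding $W$ is also continuous, and the two agree modulo $2\pi$. Their difference is therefore constant. Integrating gives
$$\mathcal H\in h(\bar{\mathbb P},\bar{\mathbb Q})+2\pi\mathbb Z .$$
If this held for all $\mathbb Q_{i/N}$, Theorem 3.2 would give $\Delta_Nh\in2\pi\mathbb Z$. This contradicts Lemma A.3.

*Part (b).* Otherwise there is a sequence of models with $\Lambda$-Lipschitz fields and $T_i^{(k)}\to T_i^*$ in $L^2(\mathbb P)$ for every $i$. Fix $i$.

By Lemma 3.1, a subsequence converges locally uniformly on $\Omega$ to an equivariant bi-Lipschitz version $T$ of $T_i^*$. The reduction applies to $T$.

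On each compact connected subset of $\mathcal C$, the endpoint angles of $\bar T_i^{(k)}$ eventually lie in $(-\pi,\pi)$. There $W^{(k)}$ equals the endpoint angle plus $2\pi n_k$, where the integer $n_k$ can be read at one fixed pair. These integers are bounded, since $|W^{(k)}|\le\Lambda$. Pass to a subsequence with $n_k=n$.

Every two points of $\mathcal C$ lie in a compact connected subset, so
$$W^{(k)}(a,a')\to\angle(a-a',\bar Ta-\bar Ta')+2\pi n$$
on all of $\mathcal C$. By dominated convergence, the helicities tend to $h(\bar{\mathbb P},\bar{\mathbb Q}_{i/N})+2\pi n$.

Do this for each $i$ in turn and pass to the limit in $\Delta_N\mathcal H^{(k)}=0$. Again $\Delta_Nh\in2\pi\mathbb Z$, a contradiction. ∎

*Proof of Corollary 4.1.* For two independent strings, the last line of (4) equals
$$\mathbb E\int_0^1K_\varepsilon(X_t-X_t')\cdot(\dot X_t-\dot X_t')\,dt.$$
Condition on $Y,Y'$, and reflect both noise paths in a line through the origin containing $Y-Y'$. This preserves their law and reverses the sign of the integrand. Hence $\mathcal H=0$.

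If the transfer map is optimal, then $h(\mathbb P,\mathbb Q)\in2\pi\mathbb Z$ by part (a) above. Since $|h|\le\pi/2$, this forces $h=0$. The set $\{\mathbb Q:h(\mathbb P,\mathbb Q)\ne0\}$ is open by continuity and dense by Lemma A.3. ∎

### A.4 Lines that turn back

*Proof of Theorem 3.4.* Project the lines to $\mathbb R^2\times[0,1]$ by $q$. Since $G$ permutes the disjoint lines, those starting on different $G$-orbits have disjoint projections. For $D\ge3$, those starting off the axis avoid it.

Extend each projected line by vertical half-lines below and above the plates. For two such curves $\Gamma,\Gamma':\mathbb R\to\mathbb R^3$, define
$$W=\pm\frac12\iint_{\mathbb R^2}\frac{\det\big(\Gamma(\tau)-\Gamma'(\tau'),\,\dot\Gamma(\tau),\,\dot\Gamma'(\tau')\big)}{|\Gamma(\tau)-\Gamma'(\tau')|^3}\,d\tau\,d\tau' .\tag{6}$$
The sign is fixed once, below. The integrand vanishes when both points are on vertical parts, and the integral converges for each disjoint pair. We check the three facts about $W$ used in part (a).

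*Congruence.* Up to sign, $2W$ is the signed area covered by the map $(\Gamma-\Gamma')/|\Gamma-\Gamma'|$ into the unit sphere. Consider the image of the boundary of $[-R,R]^2$. Apart from arcs of length $O(1/R)$ near the poles, it runs along the two meridians with longitudes $\arg(a-a')$ and $\arg(\bar Ta-\bar Ta')$.

These meridians bound a lune whose area is twice its angle. By Stokes' theorem, the covered area equals this area modulo $4\pi$. For absolutely continuous curves, this follows by $W^{1,1}$ approximation with piecewise smooth curves. With the appropriate sign in (6), we obtain
$$W\equiv\angle(a-a',\bar Ta-\bar Ta')\pmod{2\pi}.$$

*Continuity.* Join a disjoint pair of curves to a uniformly close pair by the linear homotopy. The curves stay disjoint, so $W$ varies continuously along the homotopy. It remains congruent to the endpoint angle, which changes little. Hence $W$ changes little, and $W$ is continuous on $\mathcal C$.

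*Polynomial dependence.* Restrict the kernel in (6) to distances at least $\varepsilon$. It is then bounded, and its absolute integral along a vertical half-line is $O(1/\varepsilon)$. So the mean truncated integral is a finite quadratic expression in the total field and the two plate distributions. Along $\mathbb Q_\lambda$ it is a polynomial of degree at most $2B$. Dominated convergence gives $\Delta_N\,\mathbb EW=0$.

The proof of Theorem 3.3(a) now applies unchanged. ∎

### A.5 Proof of the realization theorem

**Necessity for $D=2$.** With the independent plan, (2) expresses the helicity of a model as a limit of quadratic polynomials in $\lambda$. It is therefore quadratic.

Helicity is also continuous under $C^1$ convergence with a common compact support. Indeed, if $\operatorname{Lip}(S-\mathrm{id})\le\eta<1$, then the linear isotopy to $S$ winds each pair by at most $\arcsin\eta$. So the helicity of an attainable rule is quadratic.

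**Sufficiency.** We build the pair fields from consecutive stages, rescaling time so that the stages fit in $[0,1]$ and join smoothly. We identify smooth distributions with their densities.

By linear independence, every affine function $a(\lambda)$ equals $\int\hat a\,d\mathbb Q_\lambda$ for some bounded function $\hat a$. Let $[x\to x']$ denote unit flux along a segment, so that $\operatorname{div}[x\to x']=\delta_x-\delta_{x'}$.

*Step 1: entry and exit.* The first stage is
$$\rho=(1-t)\delta_x+t\mathbb P,\qquad j=\int[x\to x']\,d\mathbb P(x').$$
Its average over $x\sim\mathbb P$ is the static field $(\mathbb P,0)$.

Fix a smooth compactly supported probability density $\beta$. The last stage is
$$\rho=(1-t)\mathbb P+t\delta_y,\qquad j=\iint\big([x'\to w]+[w\to y]\big)\,d\mathbb P(x')\,d\beta(w).$$
Both stages satisfy the continuity equation and have finite mean length. Their fluxes are absolutely continuous, so $j\ll\rho$ for $0<t<1$.

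The average flux of the last stage is
$$\iint[w\to y]\,\beta(w)f(y)\,dw\,dy,\qquad f=\mathbb Q_\lambda-\mathbb P.$$
This is the field of Bogovskiĭ (1979), and it has compact support. It is smooth: write the points of a segment as $(1-s)w+sy$, and place derivatives on $\beta$ when $s\le1/2$ and on $f$ when $s\ge1/2$.

These two stages define a model whose transfer maps form a smooth rule.

*Step 2: matching helicity when $D=2$.* Let $g$ be smooth and compactly supported. We have $K_0=\nabla^\perp\log|\cdot|$ and $\Delta\log|\cdot|=2\pi\delta_0$. By (4), a flux $\nabla^\perp g$ at density $\rho$ therefore produces helicity at the rate
$$-4\pi\int g\,d\rho.\tag{7}$$

Let $a,b$ be affine functions of $\lambda$. Choose a smooth compactly supported vector field $V$ with $\operatorname{div}V\not\equiv0$, so small that $\mathbb P-\hat a(y)\operatorname{div}V>0$ for all $y$. Choose $g$ with
$$\int g\,d\mathbb P=0,\qquad 4\pi\int g\operatorname{div}V=1.$$
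Insert three stages between entry and exit, with fluxes
$$\hat a(y)V,\qquad \hat b(y)\nabla^\perp g,\qquad-\hat a(y)V.$$
They return the density to $\mathbb P$. The first and third cancel in (4). By (7), the second contributes $a(\lambda)b(\lambda)$.

Every quadratic polynomial is a finite sum of such products. We thus obtain a model whose transfer maps $\Psi_\lambda$ satisfy $\mathcal H(\Psi_\lambda)=\mathcal H(T_\lambda)$. For $D\ge3$, let $\Psi_\lambda$ be the rule from Step 1.

*Step 3: the remainder.* The maps $S_\lambda=\Psi_\lambda^{-1}\circ T_\lambda$ preserve $\mathbb P$. Windings add under composition, so $\mathcal H(S_\lambda)=0$ when $D=2$.

We join the $S_\lambda$ to the identity through $\mathbb P$-preserving maps by the method of Moser (1965). Fix $\lambda^*$ and a compactly supported isotopy $F_s$ from the identity to $S_{\lambda^*}$. Let $M_s$ be the transfer map of the exit stage for the target $(F_s)_\#\mathbb P$. Then $M_0=M_1=\mathrm{id}$, and $M_s^{-1}\circ F_s$ preserves $\mathbb P$. Continue along the segment from $\lambda^*$ to $\lambda$. This gives a smooth family of $\mathbb P$-preserving isotopies $S_{s,\lambda}$ with a common compact support.

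For $D=2$, their fluxes are $\nabla^\perp g_{s,\lambda}$ with compactly supported stream functions. Put
$$\tau(s,\lambda)=\int_0^s\!\!\int g_{r,\lambda}\,d\mathbb P\,dr.$$
By (7), $\tau(1,\lambda)=0$. Let $\varphi^\tau$ be the flow of $\nabla^\perp g_0/\mathbb P$, where $g_0$ is smooth, compactly supported and has $\int g_0\,d\mathbb P=1$. Replace $S_{s,\lambda}$ by $\varphi^{-\tau(s,\lambda)}\circ S_{s,\lambda}$. The endpoints are unchanged, and the new stream functions $g_{s,\lambda}\circ\varphi^{\tau}-(\partial_s\tau)g_0$ have zero mean at every time.

*Step 4: Lie brackets.* Take an open cube containing all the supports. The Knothe–Rosenblatt change of variables makes the density of $\mathbb P$ constant on it.

Let $\mathfrak v$ be the space of smooth divergence-free fields with compact support in the cube. For $D\ge3$, put $\mathfrak s=\mathfrak v$. For $D=2$, let $\mathfrak s$ consist of the fields whose compactly supported stream function has zero mean. The velocities from Step 3 lie in $\mathfrak s$. We claim that
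$$\mathfrak s\subset\operatorname{span}[\mathfrak v,\mathfrak s].\tag{8}$$
This is classical (Calabi, 1970; Lichnerowicz, 1974), and we include a short proof.

By the compactly supported Poincaré lemma, $\mathfrak v$ is spanned by fields $u_g=\partial_kg\,e_i-\partial_ig\,e_k$ with $i\ne k$. Every affine divergence-free field agrees on any given compact subcube with an element of $\mathfrak v$, as one sees by cutting off its vector potential. For a traceless diagonal matrix $A$,
$$[e_l,u_g]=u_{\partial_lg},\qquad[Aw,u_g]=u_{Lg},\qquad Lg=Aw\cdot\nabla g-(A_{ii}+A_{kk})g .$$

For $D\ge3$, choose $A_{ii}+A_{kk}=-1$. Then $\int Lg=\int g$, so $g-Lg=\sum_l\partial_lg_l$ with compactly supported $g_l$. This proves (8).

For $D=2$, let $\int g=0$ and take $A=\operatorname{diag}(1,-1)$. Both $Lg$ and $L^2g$ have zero mean, and $L^2g$ has the same first moments as $g$. Hence $g-L^2g=\partial_1g_1+\partial_2g_2$, where
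$$\int g_l=-\int w_l\,(g-L^2g)=0.$$
This proves (8) in the plane.

*Step 5: approximation.* We use the bracket technique of ensemble control (Li & Khaneja, 2006; Agrachev et al., 2016).

For $u\in\mathfrak v$ and affine $a$, the stage $(\mathbb P,\hat a(y)u\,\mathbb P)$ has transfer map $\exp(a(\lambda)u)$. Let $\mathcal G$ be the closure of the group generated by these families, under $C^k$ convergence for all $k$, uniformly in $\lambda$. Let $\mathfrak g$ be the set of continuous families of smooth fields $u_\lambda$ whose flows lie in $\mathcal G$ at all times.

The Trotter product formula and the commutator product formula converge in every $C^k$ norm, uniformly over $C^\infty$-bounded sets of fields with a common compact support. Hence $\mathfrak g$ is closed under linear combinations and brackets. It is also closed under limits.

The set $\mathfrak g$ contains $\mathfrak v$ and each $\lambda_i\mathfrak v$. Since
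$$[\lambda_iu,\,p(\lambda)u']=\lambda_ip(\lambda)[u,u'],$$
induction on the degree and (8) give $p(\lambda)\mathfrak s\subset\mathfrak g$ for every polynomial $p$. By Bernstein approximation on the simplex, $\mathfrak g$ contains the velocity of $S_{s,\lambda}$ at each fixed time $s$. Freezing this velocity on short time intervals shows that $(S_\lambda)\in\mathcal G$.

Finally, insert the corresponding finite sequences of stages directly after the entry stage. The total velocities are smooth and supported in one compact set. The transfer maps converge to $\Psi_\lambda\circ S_\lambda=T_\lambda$ in every $C^k$ norm, uniformly in $\lambda$. ∎
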